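# Minimax rates and an attainable oracle property for subgroup analysis in the functional linear model

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the functional linear model with latent subgroups, Sun, Liu and Wang state that the oracle estimator is a local minimizer of a fusion criterion. This does not say what an estimator can achieve without the subgroup labels. We answer that question for partitions that may depend arbitrarily on the covariates. With $K$ subgroups, $\nu$ derivatives and an arbitrary bounded design, the minimax squared error has exact order $n^{-(2\nu+1)/\{(2K-1)(2\nu+1)+1\}}$. The upper bound uses $2K-1$ known error moments, and consistency is impossible with one fewer. For regular designs and separated subgroups, the cost of the missing labels disappears. A polynomial-time estimator then finds $K$ and attains the oracle minimax rate, even if each subgroup has its own unknown error distribution with no moments. Under a margin condition, refitting on the estimated subgroups gives exactly the oracle estimator.

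**Keywords:** B-spline basis; Functional linear regression; Minimax rate; Oracle property; Subgroup analysis

## 1. Introduction

The functional linear model relates a scalar response to a covariate observed as a curve. For a homogeneous population, its convergence rates are well understood [3, 4, 6]. When the population consists of latent subgroups, the model becomes

$$
y_i=\langle X_i,\beta_i\rangle+\epsilon_i,\qquad \beta_i=\xi_k\ \text{ for } i\in\mathcal G_k. \tag{1}
$$

Here $\langle\cdot,\cdot\rangle$ is the inner product of $L^2[0,1]$, and $\mathcal G_1,\dots,\mathcal G_K$ is an unknown partition of $\{1,\dots,n\}$.

Sun, Liu and Wang [17] studied (1) with the concave fusion penalty of [12]. Their main theorem states that the oracle estimator, a penalized spline fit on the true subgroups, is a local minimizer of their criterion with probability tending to one. Their accompanying bound on its squared error is never smaller than $n^{-1/2}$. A recent extension [16] also proves the existence of a good local minimizer. Neither result provides a rule that is guaranteed to select this minimizer from the data. As observed in [15] for scalar models, such a minimizer can exist even when no estimator can recover the subgroups.

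Guarantees for actual estimators come mainly from mixture models. Functional mixture regression was introduced in [23], and Wang, Liu and Zhu [21] obtained consistent order selection and minimax rates by penalized likelihood. These methods need a model for the labels and for the response density. With vector covariates, [5] gives minimax rates for two components, and [13] allows unspecified error distributions with constant mixing proportions. Kitamura and Laage [10] prove identification results that include covariate-dependent proportions. In contrast, the partition in (1) is an arbitrary parameter and the coefficients are infinite dimensional.

In this article, we replace the existence statement of [17] by sharp guarantees for estimators.

1. For arbitrary bounded designs, we find the exact minimax rate. No condition on separation or subgroup sizes is needed. With two derivatives and two subgroups, the rate is $n^{-5/16}$, whereas the oracle attains $n^{-5/6}$.
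2. For regular designs, we attain the oracle rate in polynomial time, with $K$ and the error distributions unknown. With two derivatives, this rate is $n^{-5/6}$ or faster.
3. Under a margin condition, we recover the oracle estimator itself from the data.

Several ideas come from earlier work. Polynomials that vanish whatever the label were used for switched systems in [19], and were corrected by noise moments in [9]. Estimation through pairwise tests goes back to Le Cam and Birgé [1]. Moment matching and the scalar mixture rate $n^{-1/(4K-2)}$ appear in [8, 22]. Our second estimator works with characteristic functions, as in [10], and projects out incidental parameters, as in [2]. Its analysis uses a small-ball argument [14]. The new ingredients are the interpolation test (3) and Lemma 3, which separates subgroups using finitely many frequencies.

Section 2 presents the estimators and their properties, and Section 3 concludes. The Appendix contains algorithmic details and all proofs.

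## 2. Methods

### 2.1. Minimax estimation for an arbitrary design

Fix an integer $\nu\ge2$ and a radius $R>0$, both known. Put $r=\nu+1/2$ and

$$
\|f\|_W^2=\sum_{j=0}^{\nu}\|f^{(j)}\|_2^2,\qquad \mathcal W=\{f:\|f\|_W\le R\},\qquad \|f\|_n^2=\frac1n\sum_{i=1}^n\langle X_i-\bar X,f\rangle^2 .
$$

In the notation of [17], $\nu=q-2$. We measure the error of a list $\mathbf f=(f_1,\dots,f_K)$ by

$$
\mathcal R(\mathbf f)=\frac1n\sum_{i=1}^n\min_{k\le K}\langle X_i,f_k-\beta_i\rangle^2. \tag{2}
$$

This loss does not charge for classification errors. A lower bound for it therefore also applies to subject-level estimates with at most $K$ distinct values.

Let $K\ge2$ be an upper bound on the number of subgroups, and let $\Delta=\Delta_n=n^{-r/\{(4K-2)r+1\}}$. For $a,b\in\mathbb R^K$, define

$$
q_b(u)=\Delta^K\prod_{k=1}^K\tanh\{(u-b_k)/\Delta\}.
$$

Let $Q_{a,b}$ be the polynomial of degree at most $K-1$ that interpolates $q_b$ at $a_1,\dots,a_K$, with Hermite interpolation at ties. Set

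$$
T_{a,b}(u)=Q_{a,b}(u)\prod_{k=1}^K(u-b_k)=\sum_{j=0}^{2K-1}\tau_j(a,b)u^j. \tag{3}
$$

This polynomial vanishes at every $b_k$. It is positive at every $a_k$ that is not an entry of $b$.

To estimate it without bias, put $H_0=1$ and $H_j(y)=y^j-\sum_{l<j}\binom jl(\mathrm E\epsilon_1^{j-l})H_l(y)$, so that $\mathrm EH_j(u+\epsilon_1)=u^j$. Write $\langle X_i,\mathbf f\rangle=(\langle X_i,f_k\rangle)_{k\le K}$. Our first estimator is

$$
\check{\boldsymbol\xi}\in\arg\min_{\mathbf f\in\mathcal W^K}\max_{\mathbf g\in\mathcal W^K}\hat T(\mathbf g,\mathbf f),\qquad
\hat T(\mathbf g,\mathbf f)=\frac1n\sum_{i=1}^n\sum_{j=0}^{2K-1}\tau_j(\langle X_i,\mathbf g\rangle,\langle X_i,\mathbf f\rangle)H_j(y_i). \tag{4}
$$

The extrema exist because $\mathcal W$ is compact in $L^2$.

### 2.2. Computing algorithm for a regular design

The second estimator uses neither $K$ nor any error moments. It consists of a coarse search followed by Gauss–Newton iterations. We write $\mathrm i=\sqrt{-1}$.

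**Pilot estimate.** Let $N=\lceil\log\log n\rceil$. Draw $t_0$ uniformly from $[1/2,1]$, independently of the data, and put $\mathcal T_n=\{j2^{-s}t_0:1\le j,s\le N\}$. Let $\chi_1,\chi_2,\dots$ enumerate the functions $\cos\langle x,g\rangle$ and $\sin\langle x,g\rangle$, where $g$ is a cosine polynomial with rational coefficients.

A candidate of size $L$ consists of functions $f_1,\dots,f_L$ and maps $\phi_1,\dots,\phi_L$ from $\mathcal T_n$ to the complex unit disc, taken from the grids in Appendix A. It is *accepted* if there are weights $w_{il}\ge0$ with $\sum_lw_{il}=1$ such that the real and imaginary parts of

$$
\frac1n\sum_{i=1}^n\chi_s(X_i)\Big\{e^{\mathrm ity_i}-\sum_{l=1}^Lw_{il}\phi_l(t)e^{\mathrm it\langle X_i,f_l\rangle}\Big\},\qquad s\le N,\ t\in\mathcal T_n, \tag{5}
$$

are at most $N^{-1/2}$ in absolute value.

**Basis.** Let $\mathcal S_n$ be the space of splines of order $\nu+2$ on $2^{\lceil(\log_2n)/4\rceil}$ equal subintervals. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\|\cdot\|_n^2$ relative to $\|\cdot\|_W^2$ on $\mathcal S_n$. Define

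$$
d=\max\{j:\lambda_j\ge j/n\},\qquad \delta_n=(d/n)^{1/2}.
$$

Normalize the first $d$ eigenfunctions by $\|\psi_j\|_n=1$, and put $U_i=(1,\langle X_i-\bar X,\psi_1\rangle,\dots,\langle X_i-\bar X,\psi_d\rangle)^\top$. Then $n^{-1}\sum_iU_iU_i^\top=\mathbf I$.

**Estimating function.** Given a number of subgroups $K$ and a step $h>0$, let $J=K^{3K}$ and identify $\mathbb C^J$ with $\mathbb R^{2J}$. Define

$$
Y_i=(e^{\mathrm ijhy_i})_{j=1}^J,\qquad v(b_k,\gamma_k)=(\gamma_{kj}e^{\mathrm ijhb_k})_{j=1}^J,\qquad b_k\in\mathbb R,\ \gamma_k\in\mathbb C^J.
$$

Write $v_k=v(b_k,\gamma_k)$ and $v_k'=\partial v_k/\partial b_k$. Let $\mathbf M=(v_1,\dots,v_K,v_1',\dots,v_K')$ and

$$
D=\det(\mathbf M^\top\mathbf M),\qquad \mathbf M^\sharp=\operatorname{adj}(\mathbf M^\top\mathbf M)\mathbf M^\top,\qquad \Pi=D\mathbf I-\mathbf M\mathbf M^\sharp .
$$

Let $\Psi$ consist of the last $K$ rows of $\mathbf M^\sharp$. Since $\mathbf M^\sharp\mathbf M=D\mathbf I$, for all $(b,\gamma)$ we have

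$$
\Psi v_k=0,\qquad \Psi v_k'=D\mathbf e_k,\qquad \Pi v_k=\Pi v_k'=0, \tag{6}
$$

where $\mathbf e_k$ is the $k$th unit vector.

The parameter $\vartheta$ consists of $\theta_1,\dots,\theta_K\in\mathbb R^{d+1}$ and the real and imaginary parts of $\gamma_{kj}$ for $j\ge2$. We fix $\gamma_{k1}=1$. Let $\Psi_i,\Pi_i$ denote $\Psi,\Pi$ at $(b_i,\gamma)$, where $b_i=(U_i^\top\theta_k)_{k\le K}$. Set

$$
S(\vartheta)=\frac1n\sum_{i=1}^n\begin{pmatrix}(\Psi_iY_i)\otimes U_i\\ \{2^{-s}\chi_s(X_i)\Pi_iY_i\}_{s\le N}\end{pmatrix}.
$$

**Algorithm 1.**

1. Find an accepted candidate $(\tilde f_l,\tilde\phi_l)$ of smallest size $L\le N$. Set $\hat K=L$, and use this value for $K$ below.
2. Choose $h\in\{2^{-s}t_0:1\le s\le N\}$ to maximize $h\min_{k,\,j\le J}|\tilde\phi_k(jh)|$. Initialize $\vartheta$ by (A.1).
3. Repeat $\vartheta\leftarrow\vartheta-\dot S(\vartheta)^+S(\vartheta)$ for $\lceil\log_2n\rceil$ steps, where $\dot S^+$ is the Moore–Penrose inverse of the Jacobian.
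4. Return $\hat\xi_k=\sum_{j=1}^d\theta_{kj}\psi_j$, discarding the intercept $\theta_{k0}$. Assign subject $i$ to a subgroup that minimizes $|y_i-\langle X_i,\hat\xi_k\rangle|$.

If a step is undefined, the algorithm returns one subgroup with coefficient function zero.

**Remark 1.** For $i\in\mathcal G_k$, the mean of $Y_i$ is a multiple of $v_k$ at the true parameters. By (6), each summand of $S$ then has mean zero whatever the label. This is why no model for the partition is needed.

**Remark 2.** Algorithm 1 runs in time polynomial in $n$; see Appendix A. It is an asymptotic construction, and we make no claim about its performance at practical sample sizes. We do not know a polynomial-time algorithm for (4).

### 2.3. Statistical properties

Probabilities involving the responses are conditional on the covariates. The partition may depend on the covariates in any way. Throughout, $c$ and $C$ denote positive constants that do not depend on $n$. Theorem 1 uses the following conditions.

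**(C1)** Each $\xi_k$ belongs to $\mathcal W$.

**(C2)** $\|X_i\|_2\le C_1$ for all $i$.

**(C3)** The errors are independent, their first $2K-1$ moments are known and do not depend on $i$, and $\mathrm E|\epsilon_i|^{4K-2}\le C_2$.

Conditions (C1) and (C2) correspond to the smoothness and design conditions of [17]. Condition (C3) allows a different error distribution for every subject.

**Theorem 1.** *Fix $K\ge2$, so that $\Delta_n^2=n^{-(2\nu+1)/\{(2K-1)(2\nu+1)+1\}}$.*

*(i) Under (C1)–(C3), $\mathrm E\,\mathcal R(\check{\boldsymbol\xi})\le C\Delta_n^2$, where $C$ depends only on $K,\nu,R,C_1,C_2$.*

*(ii) Let the errors be independent $N(0,\sigma^2)$ with $\sigma>0$ known. For each large $n$, there is a design satisfying (C2) such that every estimator $\hat{\mathbf f}$ of $K$ functions has*

$$
\Pr\{\mathcal R(\hat{\mathbf f})\ge c\Delta_n^2\}\ge1/8
$$

*for some partition and some functions satisfying (C1). These can be chosen with $|\mathcal G_k|\ge n/(3K)$ and $\|\xi_k-\xi_l\|_n\ge c$ for $k\ne l$.*

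*(iii) Suppose instead that the errors may be any independent, uniformly bounded variables sharing their first $2K-2$ moments with $N(0,\sigma^2)$. Then, in the worst case over these errors, (ii) holds with $c$ in place of $c\Delta_n^2$.*

With the partition revealed, the eigenvalue bound in Lemma 1 gives the usual rate $n^{-2r/(2r+1)}$, which is the formula for $\Delta_n^2$ at $K=1$. Theorem 1 shows that the missing labels cost a power of $n$, even for large and well-separated subgroups.

For example, when $\nu=2$, the tuning $\sigma_0=1/10$, $m\asymp n^{1/10}$ in [17] gives the bound $n^{-9/20}$ for their local minimizer. By part (ii), no estimator attains this bound uniformly over bounded designs. By part (iii), a zero mean and a common variance do not even allow uniform consistency.

An attainable oracle property thus requires further conditions. We replace (C3) by the following.

**(C4)** The $X_i$ are independent copies of a nonconstant $X$ with law $P$. With $\|f\|_\Gamma^2=\operatorname{Var}\langle X,f\rangle$, we have $\mathrm E\langle X,f\rangle^4\le C_3\|f\|_\Gamma^4$ for all $f\in L^2$, and

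$$
\lim_{\eta\to0}\ \sup_{a\in\mathbb R,\ \|f\|_\Gamma=1}P(|\langle X,f\rangle-a|\le\eta)=0.
$$

**(C5)** $|\mathcal G_k|\ge\pi_0n$ and $\|\xi_k-\xi_l\|_\Gamma\ge b_0$ for $k\ne l$, where $\pi_0,b_0>0$.

**(C6)** The errors in $\mathcal G_k$ have a common law $F_k$, which belongs to a fixed tight family. For all real $t$ and complex $z_i$,

$$
\mathrm E\Big|\sum_iz_i(e^{\mathrm it\epsilon_i}-\mathrm Ee^{\mathrm it\epsilon_i})\Big|^2\le C_4\sum_i|z_i|^2.
$$

Condition (C4) holds for centered processes with log-concave projections, such as expansions with independent uniform scores. It imposes no eigenvalue decay rate or eigenvalue gaps. The inequality in (C6) holds for pairwise independent errors, and for strongly mixing errors with summable coefficients. The laws $F_k$ may be discrete, skewed or Cauchy. Algorithm 1 uses none of the quantities in (C4)–(C6).

**Theorem 2.** *Under (C2) and (C4), the following hold for almost every covariate sequence.*

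*(i) Let $M_n\to\infty$ arbitrarily slowly. With probability tending to one, uniformly over all models satisfying (C1), (C5) and (C6), we have $\hat K=K$ and, after relabeling,*

$$
\max_k\big\{\|\hat\xi_k-\xi_k\|_\Gamma+\delta_n\|\hat\xi_k-\xi_k\|_W\big\}\le M_n\delta_n. \tag{7}
$$

*Moreover, $\delta_n^2\le Cn^{-(2\nu+1)/(2\nu+2)}$.*

*(ii) Fix functions satisfying (C1) and (C5) with strict inequalities, partitions satisfying (C5), and independent standard normal errors. For large $n$, every estimator $\hat f$ of $\xi_1$, even one that is given the partition, has $\Pr(\|\hat f-\xi_1\|_\Gamma\ge c\delta_n)\ge1/7$ at some perturbation of $\xi_1$ that preserves (C1) and (C5).*

Theorem 2 says that $\delta_n$ is the minimax rate both with and without the labels, for each regular design. Suppose the eigenvalues of $\|\cdot\|_\Gamma^2$ relative to $\|\cdot\|_W^2$ are $O(j^{-2r'})$. Then Lemma 4(b) gives $\delta_n^2=O(n^{-2r'/(2r'+1)})$, the homogeneous rate of [3], without knowledge of $r'$.

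The bound in [17] is written in the $L^2$ norm. It is taken from [4], where the norm is $\|\cdot\|_\Gamma$, so we compare rates in this seminorm. No $L^2$ bound can follow from (C2) alone, as the design $X_i=0$ shows.

**Theorem 3.** *(i) In the setting of Theorem 2(i), fix $\eta>0$. With probability tending to one uniformly, Algorithm 1 correctly assigns every subject $i\in\mathcal G_k$ for which*

$$
|\epsilon_i|+\eta\le\min_{l\ne k}|y_i-\langle X_i,\xi_l\rangle|. \tag{8}
$$

*Suppose that (8) holds for all subjects with probability tending to one. Let $\hat{\boldsymbol\beta}$ and $\hat{\boldsymbol\beta}^{\rm or}$ be the penalized spline fits on the estimated and true subgroups, with any common tuning. Then $\Pr(\hat{\boldsymbol\beta}=\hat{\boldsymbol\beta}^{\rm or})\to1$.*

*(ii) Let $K=2$ and $\pi_0<1/2$, and let the errors be independent $N(0,\sigma^2)$ with $\sigma>0$ fixed. Under (C1) and (C2), every rule, even one that knows $\xi_1$ and $\xi_2$, recovers some partition with $|\mathcal G_k|\ge\pi_0n$ with probability at most $Ce^{-cn}$.*

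Part (i) gives the conclusion of the main theorem of [17] for an estimator computed from the data. Condition (8) holds, for instance, if $2|\epsilon_i|+\eta\le|\langle X_i,\xi_k-\xi_l\rangle|$ for all $l\neq k$. Part (ii) shows that the margin assumption cannot simply be removed. Theorem 2 still applies in that situation.

## 3. Conclusion

We have determined the cost of unknown subgroups in the functional linear model in two settings. Over all bounded designs, the minimax exponent deteriorates with $K$. For regular designs and separated subgroups, the oracle rate is attainable without a model for the labels or a parametric model for the errors.

These guarantees concern new estimators, and do not cover the ADMM algorithm of [17]. Efficient computation of (4), finite-sample constants for Algorithm 1, and a growing number of subgroups remain open.

## Appendix

### A. Details of the algorithm

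A grid function is a combination of the first $N^2$ orthonormal cosine basis functions, with coefficients in $N^{-3}\mathbb Z$ and with $\|f\|_2^2+\|f'\|_2^2\le R^2$. The latter quantity equals $\sum_j(1+\pi^2j^2)f_j^2$ in terms of the cosine coefficients. Truncating and rounding toward zero therefore approximates every member of $\mathcal W$ within $CN^{-2}$ in $L^2$. All grid functions lie in one compact subset of $L^2$. The grid for $\phi_l(t)$ consists of the points of the closed unit disc with real and imaginary parts in $N^{-1}\mathbb Z$.

With $\tilde\alpha_k=h^{-1}\arg\tilde\phi_k(h)$, the initial values are

$$
\theta_k^{(0)}=\frac1n\sum_i(\tilde\alpha_k+\langle X_i,\tilde f_k\rangle)U_i,\qquad
\gamma_{kj}^{(0)}=\frac{\tilde\phi_k(jh)e^{-\mathrm ijh\tilde\alpha_k}}{|\tilde\phi_k(h)|}. \tag{A.1}
$$

Step 2 is regarded as undefined when $J>N$.

There are $\exp\{O(N^3\log N)\}=n^{o(1)}$ candidates. Each is checked by a linear program in at most $nN$ variables, whose coefficients may be rounded to accuracy $1/n$ without affecting the proof. The other steps use matrices of polynomial size. Counting inner products and elementary functions as single operations, the total cost is polynomial in $n$.

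### B. Proofs of Theorems 1–3

We write $|\cdot|$ for the Euclidean norm and $P_n$ for the empirical law of the covariates. The four lemmas follow the proofs of the theorems.

#### Proof of Theorem 1

**Part (i).** Every partial derivative of order $j\le K$ of $(u,b)\mapsto q_b(u)$ is bounded by $C\Delta^{K-j}$. The Newton and Hermite–Genocchi formulas give

$$
Q_{a,b}(u)=\sum_{j=0}^{K-1}\Big\{\int_{\Sigma_j}q_b^{(j)}(t_1a_1+\dots+t_{j+1}a_{j+1})\,dt\Big\}\prod_{l\le j}(u-a_l),
$$

where $\Sigma_j$ is the standard simplex, of mass $1/j!$. Since $j\le K-1$ and $\Delta\le1$, each integral is bounded by $C\Delta$, and its gradient in $(a,b)$ is bounded by $C$. Hence, on the cube $|a_k|,|b_k|\le C_1R$,

$$
|\tau_j|\le C\Delta,\qquad |\nabla\tau_j|\le C. \tag{B.1}
$$

Let $\mu_i=\langle X_i,\beta_i\rangle$. Put

$$
\bar T(\mathbf g,\mathbf f)=\mathrm E\hat T(\mathbf g,\mathbf f)=\frac1n\sum_iT_{\langle X_i,\mathbf g\rangle,\langle X_i,\mathbf f\rangle}(\mu_i),\qquad Z=\sup_{\mathbf g,\mathbf f}|\hat T-\bar T|.
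$$

Fix $j$. The variables $\zeta_i=H_j(y_i)-\mu_i^j$ are independent and centered, with bounded variances by (C3). Symmetrize with Rademacher signs and condition on $\zeta=(\zeta_i)$. The resulting process is sub-Gaussian for $n^{-1}|\zeta|$ times the $L^2(Q)$ distance, where $Q$ puts mass $\zeta_i^2/|\zeta|^2$ at $X_i$.

By (B.1) and Lemma 1, the functions $x\mapsto\tau_j(\langle x,\mathbf g\rangle,\langle x,\mathbf f\rangle)$ are bounded by $C\Delta$ and have $L^2(Q)$ entropy at most $C\eta^{-1/r}$ at radius $\eta$. Dudley's entropy bound [20, Chapter 5] and $\mathrm E|\zeta|\le C\sqrt n$ give

$$
\mathrm EZ\le\frac C{\sqrt n}\int_0^{C\Delta}(1+\eta^{-1/r})^{1/2}d\eta\le\frac{C\Delta^{1-1/(2r)}}{\sqrt n}=C\Delta^{2K}. \tag{B.2}
$$

Each $\mu_i$ is an entry of $\langle X_i,\boldsymbol\xi\rangle$, so $\bar T(\mathbf g,\boldsymbol\xi)=0$ for every $\mathbf g$. By (4),

$$
\bar T(\boldsymbol\xi,\check{\boldsymbol\xi})\le Z+\max_{\mathbf g}\hat T(\mathbf g,\check{\boldsymbol\xi})\le Z+\max_{\mathbf g}\hat T(\mathbf g,\boldsymbol\xi)\le2Z.
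$$

If $u$ is an entry of $a$, interpolation gives

$$
T_{a,b}(u)=\Delta^K\prod_k|u-b_k|\tanh(|u-b_k|/\Delta)\ge0.
$$

Put $s=\min_k|u-b_k|$. If $s\ge\Delta$, this product is at least $c\Delta^Ks^K\ge c\Delta^{2K-2}s^2$, because $K\ge2$. In all cases it is at least $c\Delta^{2K-2}(s^2-\Delta^2)$. Averaging over subjects yields

$$
c\Delta^{2K-2}\{\mathcal R(\check{\boldsymbol\xi})-\Delta^2\}\le2Z,
$$

and (B.2) proves (i).

**Part (ii).** Let $m=\lceil n^{1/\{(4K-2)r+1\}}\rceil$ and $\eta=c_1m^{-r}$, so that $\eta\asymp\Delta_n$. Take a smooth $g_0$ with compact support in $(0,1/2)$ and $\|g_0\|_2=1$. Translation and dilation give $g_1,\dots,g_m$ with disjoint supports in $(1/2,1)$, with $\|g_l\|_2=1$ and $\|g_l\|_W\le Cm^\nu$.

For each $l\le m$, give a block of $n_0=\lfloor n/(2m)\rfloor$ subjects the covariate $C_1g_l$. Give the remaining subjects the covariate $C_1g_0$, and divide them evenly among the subgroups. For $\omega\in\{0,1\}^m$, let

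$$
\xi_k^\omega=c_2kg_0+\frac\eta{C_1}\sum_{l=1}^m(2k-2+\omega_l)g_l.
$$

Since $\eta^2m^{2\nu+1}=c_1^2$, these functions satisfy (C1) for small $c_1,c_2$. The subjects with covariate $C_1g_0$ make up a fraction $1/2+o(1)$ of the sample, which gives the stated sizes and separation.

Draw $\omega$ uniformly. Assign each subject in block $l$ independently to subgroup $k$ with probability $2^{2-2K}\binom{2K-1}{2k-2+\omega_l}$. Let $p_{\omega_l}$ be the resulting response density, and let $p$ be the $N(0,\sigma^2)$ density. Then

$$
p_0(y)-p_1(y)=2^{2-2K}\sum_{j=0}^{2K-1}(-1)^j\binom{2K-1}jp(y-j\eta). \tag{B.3}
$$

This is a finite difference of order $2K-1$, so its absolute value is at most $C\eta^{2K-1}p(y)e^{C|y|}$. Both densities are at least $cp(y)e^{-C|y|}$. Their chi-squared divergence is therefore at most $C\eta^{4K-2}$. Changing one coordinate of $\omega$ gives Kullback–Leibler divergence at most $Cn_0\eta^{4K-2}\le Cc_1^{4K-2}$, which is at most $1/2$ for small $c_1$.

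Given $\hat{\mathbf f}$, set $\hat\omega_l=0$ if each of $0,2\eta,\dots,(2K-2)\eta$ is at distance less than $\eta/2$ from one of the $K$ numbers $\langle C_1g_l,\hat f_k\rangle$. Otherwise set $\hat\omega_l=1$. In the first case, all $K$ numbers are farther than $\eta/2$ from every odd multiple of $\eta$. Hence $\hat\omega_l\ne\omega_l$ implies that some subgroup mean in block $l$ is missed by at least $\eta/2$.

By Hoeffding's inequality, with probability tending to one every subgroup has at least $cn_0$ members in every block. On this event,

$$
\mathcal R(\hat{\mathbf f})\ge c\eta^2m^{-1}\#\{l:\hat\omega_l\ne\omega_l\}.
$$

Lemma 2 gives $\mathcal R(\hat{\mathbf f})\ge c\eta^2$ with probability at least $1/7-o(1)$. This probability is an average over $\omega$ and the labels, so some fixed choice of them proves (ii).

**Part (iii).** Use the same construction with $m=1$ and a small fixed $\eta$. Let $z_1,\dots,z_{2K-1}$ be the Gaussian quadrature nodes of $N(0,\sigma^2)$, and let $L_s$ be their Lagrange polynomials. For $G\sim N(0,\sigma^2)$, put $w_s(\mu)=\mathrm EL_s(\mu+G)$.

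These weights sum to one. They are positive at $\mu=0$, where they are the quadrature weights, and hence also for small $\mu$. Give a subject in block 1 with mean $\mu$ the response $z_s$ with probability $w_s(\mu)$. By Lagrange interpolation, its error has the first $2K-2$ moments of $G$. Give all other subjects errors equal to $z_s$ with probability $w_s(0)$.

Each $w_s$ is a polynomial of degree at most $2K-2$, so the finite difference corresponding to (B.3) vanishes. The data thus have the same law for both values of $\omega$. The rest of the argument for (ii) applies. ∎

#### Proof of Theorem 2

Fix a covariate sequence satisfying Lemma 4. Lemma 1 gives $d/n\le\lambda_d\le Cd^{-2r}$, which proves the bound on $\delta_n$. By decreasing $M_n$, we may assume $M_n\delta_n\to0$.

**Part (i).** It suffices to show that every sequence of models, along any subsequence of sample sizes, has a further subsequence on which the failure probability tends to zero. Let $\varphi_k$ be the characteristic function of $F_k$. By compactness and Prokhorov's theorem, we may assume the following:

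- $K$ is constant, and $\xi_k\to\xi_k^\infty$ in $L^2$;
- $\varphi_k$ converges pointwise to a characteristic function $\varphi_k^\infty$;
- the measure with mass $1/n$ at each $X_i$, $i\in\mathcal G_k$, converges weakly to $\pi_k(x)P(dx)$, where $\pi_k\ge0$ and $\int\pi_k\,dP\ge\pi_0$.

The last limit has a density because these measures are dominated by $P_n$, which converges weakly to $P$.

By (C4) and (C5), $\langle X,\xi_k^\infty-\xi_l^\infty\rangle$ has no atoms for $k\ne l$. Apply Lemma 3 with $p_k=\pi_k\mathbf e_k$. For all but countably many $t>0$,

$$
\text{the functions }\pi_k(x)e^{\mathrm it\langle x,\xi_k^\infty\rangle},\ k\le K,\text{ are linearly independent in }L^1(P). \tag{B.4}
$$

For almost every $t_0$, (B.4) thus holds throughout $\mathcal T=\bigcup_n\mathcal T_n$. By dominated convergence, we may fix such a $t_0$.

Call $h=2^{-s}t_0$ *admissible* if $\varphi_k^\infty(jh)\ne0$ for all $k\le K$ and $j\le J$. All sufficiently small $h$ of this form are admissible. Steps 1 and 2 concern a fixed admissible $h$.

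*Step 1: the expected Jacobian.* Write $\varphi_k(h)=\rho_ke^{\mathrm ih\alpha_k}$ with $\rho_k>0$, and put

$$
a_{ik}=\alpha_k+\langle X_i,\xi_k\rangle,\qquad \gamma_{kj}^0=\varphi_k(jh)e^{-\mathrm ijh\alpha_k}/\rho_k.
$$

Then $\gamma_{k1}^0=1$, and $\mathrm EY_i=\rho_kv(a_{ik},\gamma_k^0)$ for $i\in\mathcal G_k$. The matrices $\Psi$ and $\Pi$ are periodic in each $b_k$, so the choice of $\alpha_k$ modulo $2\pi/h$ is immaterial.

For an array $\mathbf b=(b_i)_{i\le n}$, put $|\mathbf b|_n^2=n^{-1}\sum_i|b_i|^2$. Let $S(\mathbf b,\gamma)$ and $\dot S(\mathbf b,\gamma)$ denote the formulas for $S$ and its Jacobian, evaluated at these values $b_i$. We claim that, for large $n$,

$$
\text{the smallest singular value of }\mathbf A=\mathrm E\dot S(\mathbf a,\gamma^0)\text{ is at least }5c_0>0. \tag{B.5}
$$

Differentiate $\Psi v_k=0$ and $\Pi v_k=0$ in a direction $(\dot b,\dot\gamma)$. By (6),

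$$
\dot\Psi v_k=-D\dot b_k\mathbf e_k-\Psi v(b_k,\dot\gamma_k),\qquad \dot\Pi v_k=-\Pi v(b_k,\dot\gamma_k).
$$

Hence $-\mathbf A$ is block upper triangular. Its off-diagonal block has bounded norm, by the Cauchy–Schwarz inequality. With $D_i,\Pi_i$ evaluated at $(a_i,\gamma^0)$, its diagonal blocks are

$$
\mathbf A_1=\operatorname{diag}_k\Big(\frac{\rho_k}n\sum_{i\in\mathcal G_k}D_iU_iU_i^\top\Big),\qquad
\mathbf A_2\dot\gamma=\Big\{\frac{2^{-s}}n\sum_k\sum_{i\in\mathcal G_k}\rho_k\chi_s(X_i)\Pi_iv(a_{ik},\dot\gamma_k)\Big\}_{s\le N}.
$$

It suffices to bound each diagonal block below. Denote the limits of the parameters by $\rho_k^\infty,\alpha_k^\infty,\gamma^\infty$. Put $a_k(x)=\alpha_k^\infty+\langle x,\xi_k^\infty\rangle$, and let $\mathbf M(x),D(x),\Pi(x)$ be evaluated at $(a(x),\gamma^\infty)$. By admissibility, every $\gamma_{kj}^\infty$ is nonzero.

For $\mathbf A_1$, we first show that $D(x)>0$ almost everywhere. Let $(A_1(x),\dots,A_K(x),B_1(x),\dots,B_K(x))$ be the first nonzero column of the projector onto the kernel of $\mathbf M(x)$, or zero if the kernel is trivial. These functions are real and measurable, and

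$$
\sum_ke^{\mathrm ijha_k(x)}\{A_k(x)+\mathrm ijhB_k(x)\}\gamma_{kj}^\infty=0,\qquad j\le J.
$$

Apply Lemma 3 in dimension $2K$, with $(A_k,B_k)$ in the $k$th pair of coordinates of $p_k$ and zeros elsewhere. For some $j\le K^{2K}$, each summand vanishes almost everywhere. Since $A_k$ and $B_k$ are real, both vanish. Thus $D(x)>0$ almost everywhere.

By weak convergence, there is $c>0$ such that $D_i\le c$ for at most $\pi_0n/4$ subjects when $n$ is large. By Lemma 4(c), after decreasing $c$, each unit vector $\theta$ has $|U_i^\top\theta|\le c$ for at most $\pi_0n/4$ subjects. At least $\pi_0n/2$ members of each subgroup avoid both sets. Hence $\mathbf A_1\succeq c'\mathbf I$ for some $c'>0$.

If $K=1$, there is no parameter $\gamma$ and (B.5) follows. Otherwise, suppose $\mathbf A_2$ is not bounded below. Passing to a limit gives a unit vector $\dot\gamma$, with $\dot\gamma_{k1}=0$, such that

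$$
\Pi(x)\sum_k\rho_k^\infty\pi_k(x)v(a_k(x),\dot\gamma_k)
$$

integrates to zero against every $\chi_s$. A finite signed measure on a separable Hilbert space is determined by its Fourier transform, so this function vanishes almost everywhere.

Since $D(x)>0$, the kernel of $\Pi(x)$ is the column space of $\mathbf M(x)$. There are therefore real measurable functions $A_k,B_k$ such that

$$
\sum_ke^{\mathrm ijha_k(x)}\big[\rho_k^\infty\pi_k(x)\dot\gamma_{kj}-\{A_k(x)+\mathrm ijhB_k(x)\}\gamma_{kj}^\infty\big]=0,\qquad j\le J. \tag{B.6}
$$

Apply Lemma 3 in dimension $3K$, with $(\pi_k,A_k,B_k)$ in the $k$th triple of coordinates of $p_k$. For some $j\le K^{3K}=J$, every bracket in (B.6) vanishes. Dividing by $\gamma_{kj}^\infty$ and taking real and imaginary parts gives $A_k=A_k'\pi_k$ and $B_k=B_k'\pi_k$, with real constants $A_k',B_k'$.

Substitute these expressions into (B.6). By (B.4),

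$$
\rho_k^\infty\dot\gamma_{kj}=(A_k'+\mathrm ijhB_k')\gamma_{kj}^\infty\qquad\text{for every }j\le J.
$$

Taking $j=1$ gives $A_k'=B_k'=0$. Then $\dot\gamma=0$, a contradiction. This proves (B.5).

*Step 2: the iterations.* By (6), $\mathrm ES(\mathbf a,\gamma^0)=0$. Every entry of $S(\mathbf a,\gamma^0)$ and $\dot S(\mathbf a,\gamma^0)$ is the real part of a linear combination of the variables $e^{\mathrm ijh\epsilon_i}$, with nonrandom coefficients. Applying (C6) entry by entry and using Lemma 4(d), we obtain

$$
\mathrm E|S(\mathbf a,\gamma^0)|^2\le\frac C{n^2}\sum_i|U_i|^2\le C\delta_n^2,\qquad
\mathrm E\|\dot S(\mathbf a,\gamma^0)-\mathbf A\|_F^2\le\frac C{n^2}\sum_i|U_i|^4\to0.
$$

Thus the event

$$
E_n(h)=\big\{|S(\mathbf a,\gamma^0)|\le M_n^{1/2}\delta_n,\ \|\dot S(\mathbf a,\gamma^0)-\mathbf A\|\le c_0/2\big\}
$$

has probability tending to one.

The entries of $\Psi$ and $\Pi$ are polynomials in $\gamma$ and trigonometric polynomials in $b$, and $Y_i$ is bounded. Let $|\gamma-\gamma^0|\le1$ and $\kappa_i=\min(1,|b_i-a_i|+|\gamma-\gamma^0|)$. Testing against unit vectors gives

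$$
|S(\mathbf b,\gamma^0)-S(\mathbf a,\gamma^0)|\le C|\mathbf b-\mathbf a|_n, \tag{B.7}
$$

$$
\|\dot S(\mathbf b,\gamma)-\dot S(\mathbf a,\gamma^0)\|\le C\sup_{|\theta|=1}\frac1n\sum_i\kappa_i\{1+(U_i^\top\theta)^2\}. \tag{B.8}
$$

For any $B>0$, the last average is at most

$$
(1+B)(|\mathbf b-\mathbf a|_n+|\gamma-\gamma^0|)+\frac1n\sum_i\{(U_i^\top\theta)^2-B\}_+.
$$

By Lemma 4(c), there is $\varrho>0$ such that, for large $n$, (B.8) is at most $c_0/2$ whenever $|\mathbf b-\mathbf a|_n+|\gamma-\gamma^0|\le3\varrho$.

Let $\vartheta^*$ consist of $\gamma^0$ and the least squares coefficients $\theta_k^*=n^{-1}\sum_ia_{ik}U_i$. By Lemma 4(e), its array satisfies $|\mathbf b^*-\mathbf a|_n\le C\delta_n$. On $E_n(h)$, (B.7) then gives $|S(\vartheta^*)|\le CM_n^{1/2}\delta_n$. Also, for large $n$, $\|\dot S(\vartheta)-\mathbf A\|\le c_0$ on the ball $|\vartheta-\vartheta^*|\le\varrho$.

On this ball, $\dot S$ has smallest singular value at least $4c_0$. One iteration therefore maps $\vartheta$ to a point $\vartheta^+$ with

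$$
|\vartheta^+-\vartheta^*|=\big|\dot S(\vartheta)^+\{\dot S(\vartheta)(\vartheta-\vartheta^*)-S(\vartheta)\}\big|\le\frac12|\vartheta-\vartheta^*|+\frac{|S(\vartheta^*)|}{4c_0}.
$$

Iterates that start in the ball stay in it, and they end within $CM_n^{1/2}\delta_n$ of $\vartheta^*$. In that case, $\|\hat\xi_k-\xi_k\|_n\le CM_n^{1/2}\delta_n$.

On the span of $\psi_1,\dots,\psi_d$, we have $\delta_n\|f\|_W\le\|f\|_n$ and $\|f\|_\Gamma\le2\|f\|_n$. Apply these inequalities to $\hat\xi_k-\xi_k^\circ$, with $\xi_k^\circ$ from Lemma 4(e). This gives (7) for large $n$.

*Step 3: the pilot estimate.* Let $E_n$ be the event that

$$
\Big|\frac1n\sum_i\chi_s(X_i)(e^{\mathrm ity_i}-\mathrm Ee^{\mathrm ity_i})\Big|\le\frac1N\qquad\text{for all }s\le N,\ t\in\mathcal T_n.
$$

By (C6), its complement has probability at most $CN^5/n$. Intersect $E_n$ with the events $E_n(h)$ for all admissible $h\ge h_n$. Here $h_n\to0$ so slowly that the intersection has probability tending to one.

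Suppose the conclusion fails at an outcome in this intersection for infinitely many $n$. We argue along those outcomes.

Round the true $\xi_k$ and $\varphi_k$ to the grids, and use the true labels as weights. Since $t\le N$ on $\mathcal T_n$, (5) is then $O(1/N)$. This candidate is accepted for large $n$, so $\hat K\le K$.

Pass to a subsequence on which $\hat K=L$ is constant, $\tilde f_l\to f_l$ in $L^2$, and $\tilde\phi_l(t)\to\phi_l(t)$ for every $t\in\mathcal T$. We may also assume that the measure with masses $w_{il}/n$ at the $X_i$ converges weakly to $w_l(x)P(dx)$. Taking limits in (5) and using uniqueness of Fourier transforms gives

$$
\sum_{k=1}^K\pi_k(x)\varphi_k^\infty(t)e^{\mathrm it\langle x,\xi_k^\infty\rangle}=\sum_{l=1}^Lw_l(x)\phi_l(t)e^{\mathrm it\langle x,f_l\rangle}\quad\text{a.e., for every }t\in\mathcal T. \tag{B.9}
$$

Group the functions $\xi_k^\infty$ and $f_l$ into classes at $\Gamma$-distance zero. By (C4), functions in one class define the same functional on the support of $P$, and differences between classes have no atoms. Each class contains at most one $\xi_k^\infty$.

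Apply Lemma 3 in dimension $K+L$, with one vector function per class holding the weights of its members. Since $\mathcal T$ accumulates at zero, it contains a nonexceptional $t$ at which no $\varphi_k^\infty$ vanishes. For this $t$ and every $k$,

$$
\pi_k(x)\varphi_k^\infty(t)=\sum_{l:\ \|f_l-\xi_k^\infty\|_\Gamma=0}w_l(x)\phi_l(t)\quad\text{a.e.}
$$

The left side is not the zero function, so each of these $K$ disjoint sums is nonempty. Hence $L=K$. After relabeling, $\|f_k-\xi_k^\infty\|_\Gamma=0$ and $w_k=c_k\pi_k$, with constants $c_k>0$. In particular, $\max_i|\langle X_i,\tilde f_k-\xi_k\rangle|\to0$. Now (B.4) and (B.9) give $\phi_k=\varphi_k^\infty/c_k$ on all of $\mathcal T$.

The maximum in Step 2 of Algorithm 1 is consequently bounded away from zero. Since $|\tilde\phi_k|\le1$, so is the selected $h$. Along a further subsequence, $h$ is constant and admissible.

The factors $c_k$ cancel in (A.1). Choosing $\alpha_k$ modulo $2\pi/h$ nearest to $\tilde\alpha_k$, we obtain $|\vartheta^{(0)}-\vartheta^*|\to0$. Step 2 of this proof now gives (7), and $\hat K=K$. This contradiction proves (i).

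**Part (ii).** Perturb $\xi_1$ by $c_1n^{-1/2}\sum_{j\le d}\omega_j\psi_j$, where $\omega\in\{0,1\}^d$. The squared $W$-norm of the perturbation is at most $c_1^2d/(n\lambda_d)\le c_1^2$. It therefore preserves (C1) and (C5) for small $c_1$.

By Lemma 4(b) and (C4), changing $\omega_j$ gives Kullback–Leibler divergence at most $c_1^2(2n)^{-1}\sum_i\langle X_i,\psi_j\rangle^2\le Cc_1^2$. Two perturbations that differ in $s$ coordinates are at $\Gamma$-distance at least $c_1(s/n)^{1/2}/2$. Decode $\hat f$ to the nearest perturbation and apply Lemma 2. ∎

#### Proof of Theorem 3

**Part (i).** Suppose $\|f_n\|_W$ is bounded and $\|f_n\|_\Gamma\to0$. The sequence is relatively compact in $L^2$. By (C4), each of its limit points is orthogonal to the support of $P$. Hence $\langle x,f_n\rangle\to0$ uniformly on that support.

Since $M_n$ is arbitrary, (7) gives $\|\hat\xi_k-\xi_k\|_W=O_p(1)$ and $\|\hat\xi_k-\xi_k\|_\Gamma=o_p(1)$ uniformly. Therefore $\max_{i,k}|\langle X_i,\hat\xi_k-\xi_k\rangle|<\eta/2$ with probability tending to one. On this event, (8) forces the correct assignment. If all assignments are correct, the two penalized spline problems coincide.

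**Part (ii).** Draw independent fair labels, and let $\Phi$ be the standard normal distribution function. The posterior factorizes over subjects. The largest probability of guessing all labels is therefore

$$
\prod_i\Phi\{|\langle X_i,\xi_1-\xi_2\rangle|/(2\sigma)\}\le\Phi(C_1R/\sigma)^n.
$$

Allowing an exchange of the two labels at most doubles this bound. Conditioning on $|\mathcal G_k|\ge\pi_0n$ at most doubles it again for large $n$. Some fixed partition has success probability no larger than this average. ∎

**Lemma 1.** *Let $Q$ be a probability measure on $\{\|x\|_2\le C_1\}$. The $j$th eigenvalue of $\int\langle x,f\rangle^2dQ$ relative to $\|f\|_W^2$ is at most $Cj^{-2r}$. The logarithm of the $\eta$-covering number of $\{\langle\cdot,f\rangle:f\in\mathcal W\}$ in $L^2(Q)$ is at most $C\eta^{-1/r}$. The constants do not depend on $Q$.*

*Proof.* The second-moment operator of $Q$ has trace at most $C_1^2$. If $f$ is orthogonal to its first $l$ eigenfunctions, then $\int\langle x,f\rangle^2dQ\le C_1^2\|f\|_2^2/l$. Suppose $f$ is also orthogonal to the piecewise polynomials of degree below $\nu$ on $l$ equal intervals. Taylor's formula then gives $\|f\|_2\le Cl^{-\nu}\|f\|_W$.

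These are at most $(\nu+1)l$ linear constraints, so the min–max principle proves the first claim. The second follows from the classical entropy bound $C\eta^{-1/r}$ for an ellipsoid with semi-axes at most $Cj^{-r}$ [20, Example 5.12]. ∎

**Lemma 2** (Assouad; see [18]). *Let $\omega$ be uniform on $\{0,1\}^m$. Suppose the laws of the data at neighboring vertices have Kullback–Leibler divergence at most $1/2$. Then every estimator of $\omega$ errs in at least $m/8$ coordinates with probability at least $1/7$.*

*Proof.* By Pinsker's inequality, neighboring laws are within $1/2$ in total variation. Each coordinate is thus wrong with probability at least $1/4$. If $p$ is the probability in the statement, then $m/4\le pm+(1-p)m/8$. ∎

**Lemma 3.** *Let $u_1,\dots,u_m$ be real measurable functions such that $u_k(X)-u_l(X)$ has no atoms for $k\ne l$. Let $p_1,\dots,p_m$ be measurable with values in $\mathbb C^\ell$. Call $t>0$ exceptional if there is $z\in\mathbb C^\ell$ such that*

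$$
\sum_ke^{\mathrm itu_k(x)}p_k(x)^\top z=0\quad P\text{-a.e.},
$$

*although some $p_k(x)^\top z$ is not zero almost everywhere. Every bounded interval contains only finitely many exceptional values. For every $h>0$, at least one of $h,2h,\dots,m^\ell h$ is not exceptional.*

*Proof.* The vectors $z$ with $p_k^\top z=0$ almost everywhere for all $k$ form a subspace. Restricting to a complement, which can only reduce $\ell$, we may assume that this subspace is zero. If $\ell=0$, there is nothing to prove.

Draw $x_1,\dots,x_\ell$ independently from $P$. Let $G(t)$ be the determinant of the matrix whose $s$th column is $\sum_ke^{\mathrm itu_k(x_s)}p_k(x_s)$. Expanding gives

$$
G(t)=\sum_{k_1,\dots,k_\ell}\exp\Big\{\mathrm it\sum_su_{k_s}(x_s)\Big\}\det\{p_{k_1}(x_1),\dots,p_{k_\ell}(x_\ell)\}.
$$

With positive probability, some coefficient is nonzero. Indeed, suppose that fewer than $\ell$ independent columns have been chosen, and take $z\ne0$ that annihilates them. With positive probability, the next draw has $p_k(x_s)^\top z\ne0$ for some $k$, and this supplies another independent column.

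The difference of two frequencies in $G$ is a sum of independent variables, at least one of which has no atoms. Almost surely, the $m^\ell$ frequencies are therefore distinct modulo $2\pi/h$. Finally, $G(t)=0$ almost surely for each exceptional $t$.

Given any countable set of exceptional values, we can thus fix the draws so that $G$ is a nonzero exponential sum vanishing on that set. Since $G$ is entire, the set has no finite accumulation point. By the Vandermonde determinant, it cannot contain all of $h,2h,\dots,m^\ell h$. ∎

**Lemma 4.** *Under (C2) and (C4), the following hold almost surely.*

*(a) $P_n$ converges weakly to $P$, and all $X_i$ lie in the support of $P$.*

*(b) For large $n$, we have $d\ge1$, and $Pz^2/2\le P_nz^2\le2Pz^2$ for all $z=a+\langle\cdot,f\rangle$ with $a\in\mathbb R$ and $f\in\mathcal S_n$. In particular, $\|f\|_\Gamma/2\le\|f\|_n\le2\|f\|_\Gamma$ on $\mathcal S_n$.*

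*(c) For every $\eta>0$, there are $c,B>0$ such that, for large $n$ and all unit vectors $\theta$,*

$$
\#\{i:|U_i^\top\theta|\le c\}\le\eta n,\qquad \frac1n\sum_i\{(U_i^\top\theta)^2-B\}_+\le\eta.
$$

*(d) $n^{-2}\sum_i|U_i|^4\to0$.*

*(e) For large $n$, every $\xi\in\mathcal W$ has an approximation $\xi^\circ\in\operatorname{span}(\psi_1,\dots,\psi_d)$ with $\|\xi^\circ\|_W\le C$ and $\|\xi-\xi^\circ\|_n+\|\xi-\xi^\circ\|_\Gamma\le C\delta_n$.*

*Proof.* Part (a) is the strong law for empirical measures.

Let $\mathcal A_n\subset L^2(P)$ be the space of functions $z$ in (b), and let $V(x)$ be the vector of an orthonormal basis of it. The space is the same throughout $16^{l-1}<n\le16^l$, and its dimension is $O(2^l)$. Splitting $z$ into its mean and centered part, (C4) gives $Pz^4\le C(Pz^2)^2$. Hence $P|V|^4\le C4^l$. Doob's inequality gives

$$
\Pr\Big\{\max_{16^{l-1}<n\le16^l}\|P_nVV^\top-\mathbf I\|_F>\eta\Big\}\le C\eta^{-2}4^{-l}.
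$$

Similarly, the maximum of $n^{-2}\sum_{i\le n}|V(X_i)|^4$ over this range has expectation $O(4^{-l})$. By the Borel–Cantelli lemma, both maxima tend to zero almost surely.

This proves the comparison of $P_nz^2$ and $Pz^2$, and minimizing over $a$ compares the seminorms. The spaces $\mathcal S_n$ are nested with dense union, so they eventually contain a fixed $f$ with $\|f\|_\Gamma>0$. Hence $d\ge1$, and (b) holds.

For a unit vector $\theta$, we have $U_i^\top\theta=z(X_i)$ for some $z\in\mathcal A_n$ with $P_nz^2=1$. Thus $|U_i|^2\le2|V(X_i)|^2$, which proves (d).

For (c), we use the Vapnik–Chervonenkis inequality [7, Theorem 12.5]. For a class of sets with shatter coefficient $s_n$, it states that $\Pr(\sup|P_n-P|>\eta)\le8s_ne^{-n\eta^2/32}$. The sets $\{|z|\le t\}$ with $z\in\mathcal A_n$ are intersections of two half-spaces in dimension $O(n^{1/4})$, so $\log s_n=O(n^{1/4}\log n)$. Their empirical probabilities therefore converge uniformly, almost surely.

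Let $Pz^2=1$. If $\operatorname{Var}z\ge t$, then $P(|z|\le t)$ is at most the supremum in (C4) at $\eta=\sqrt t$. Otherwise $|Pz|\ge\sqrt{1-t}$, and Chebyshev's inequality gives $P(|z|\le t)=O(t)$ as $t\to0$. Moreover, uniformly in $z$,

$$
P_n(z^2-B)_+=P_nz^2-\int_0^BP_n(z^2>t)\,dt=P(z^2-B)_++o(1)\le C/B+o(1).
$$

Together with (b), these bounds prove (c).

For (e), we use the standard spline approximation bound [11]. On a uniform mesh of width $w$, some spline $\bar\xi$ of order $\nu+2$ satisfies $\|\xi-\bar\xi\|_2\le Cw^\nu\|\xi^{(\nu)}\|_2$. It also satisfies $\|\bar\xi\|_W\le C\|\xi\|_W$. This follows from the inverse inequality for polynomials, applied on each subinterval to the difference between $\bar\xi$ and a Taylor polynomial of $\xi$.

Here $w^\nu\le n^{-1/2}\le\delta_n$. Let $\xi^\circ$ be the $W$-orthogonal projection of $\bar\xi$ onto the first $d$ eigenfunctions. Either $\xi^\circ=\bar\xi$, or

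$$
\|\bar\xi-\xi^\circ\|_n^2\le\lambda_{d+1}\|\bar\xi\|_W^2\le C(d+1)/n.
$$

Part (b) and (C2) complete the proof. ∎

## References

[1] L. Birgé, Approximation dans les espaces métriques et théorie de l'estimation, Z. Wahrscheinlichkeitstheorie verw. Gebiete 65 (1983) 181–237.

[2] S. Bonhomme, Functional differencing, Econometrica 80 (2012) 1337–1385.

[3] T. T. Cai, M. Yuan, Minimax and adaptive prediction for functional linear regression, Journal of the American Statistical Association 107 (2012) 1201–1216.

[4] H. Cardot, F. Ferraty, P. Sarda, Spline estimators for the functional linear model, Statistica Sinica 13 (2003) 571–591.

[5] Y. Chen, X. Yi, C. Caramanis, A convex formulation for mixed regression with two components: minimax optimal rates, arXiv:1312.7006.

[6] C. Crambes, A. Kneip, P. Sarda, Smoothing splines estimators for functional linear regression, The Annals of Statistics 37 (2009) 35–72.

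[7] L. Devroye, L. Györfi, G. Lugosi, A Probabilistic Theory of Pattern Recognition, Springer, 1996.

[8] P. Heinrich, J. Kahn, Strong identifiability and optimal minimax rates for finite mixture estimation, The Annals of Statistics 46 (2018) 2844–2870.

[9] S. Hojjatinia, C. M. Lagoa, F. Dabbene, Identification of switched autoregressive and switched autoregressive exogenous systems from large noisy data sets, arXiv:1908.11713.

[10] Y. Kitamura, L. Laage, Nonparametric analysis of finite mixtures, arXiv:1811.02727.

[11] T. Lyche, C. Manni, H. Speleers, Foundations of spline theory: B-splines, spline approximation, and hierarchical refinement, in: Splines and PDEs: From Approximation Theory to Numerical Linear Algebra, Springer, 2018.

[12] S. Ma, J. Huang, A concave pairwise fusion approach to subgroup analysis, Journal of the American Statistical Association 112 (2017) 410–423.

[13] Y. Ma, S. Wang, L. Xu, W. Yao, Semiparametric mixture regression with unspecified error distributions, arXiv:1811.01117.

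[14] S. Mendelson, Learning without concentration, Journal of the ACM 62 (2015), Article 21.

[15] B. G. Stokell, R. D. Shah, R. J. Tibshirani, Modelling high-dimensional categorical data using nonconvex fusion penalties, arXiv:2002.12606.

[16] X. Sun, B. Zhao, F. Xue, Generalized heterogeneous functional model with applications to large-scale mobile health data, arXiv:2601.10994.

[17] Y. Sun, Z. Liu, W. Wang, Subgroup analysis for the functional linear model, arXiv:2211.15051.

[18] A. B. Tsybakov, Introduction to Nonparametric Estimation, Springer, 2009.

[19] R. Vidal, S. Soatto, Y. Ma, S. Sastry, An algebraic geometric approach to the identification of a class of linear hybrid systems, Proceedings of the 42nd IEEE Conference on Decision and Control (2003) 167–172.

[20] M. J. Wainwright, High-Dimensional Statistics: A Non-Asymptotic Viewpoint, Cambridge University Press, 2019.

[21] X. Wang, L. Y.-F. Liu, H. Zhu, Functional finite mixture regression models, Statistica Sinica 33 (2023) 2087–2115.

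[22] Y. Wu, P. Yang, Optimal estimation of Gaussian mixtures via denoised method of moments, The Annals of Statistics 48 (2020) 1981–2007.

[23] F. Yao, Y. Fu, T. C. M. Lee, Functional mixture regression, Biostatistics 12 (2011) 341–353.
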